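# Outer Approximations from Branch-and-Bound Trees under Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roland et al. associate four polyhedral outer approximations with a Branch-and-Bound (BB) tree and compare them by inclusion. This paper asks what each of them is worth to a solver that restarts and keeps only the approximations of its earlier trees. We determine their relative power up to polynomial factors. On every mixed-binary program, star tree inequalities with two nodes prove every bound that the network-flow-based approximation proves, exactly and with polynomial overhead. Those with one node are equivalent to the mixing-set-based approximation. All remaining gaps are exponential. In particular, star tree inequalities are exponentially stronger than the mixing-set-based approximation, although the two are incomparable on a single tree. Finally, we show that this order is reversed if the depth of the trees is limited instead of their total size.

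**Keywords.** Branch-and-bound, restarts, mixed-binary programming, star tree inequalities, proof complexity.

## 1. Introduction

Implementations of the Branch-and-Bound (BB) method [12] often abandon a tree and start again from the root. The benefit of such a restart depends on the information that is carried over [5].

Roland et al. [15] give a compact way to carry over a whole tree. From its branching decisions and dual bounds alone, they build a disjunctive approximation $O_1$, a network-flow-based approximation $O_2$, a mixing-set-based approximation $O_3$, and the closure $\mathcal C$ of the star tree inequalities (STIs). They prove that $O_1\subseteq O_2\subseteq O_3\cap\mathcal C$, that these inclusions can be strict, and that $O_3$ and $\mathcal C$ are incomparable.

These relations concern one tree with given dual bounds. After a restart, the approximation of one tree raises the dual bounds of the next. A weak approximation may then catch up through repetition, or its losses may accumulate. We therefore ask *which differences between the four approximations affect the total work needed to prove a bound.*

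### 1.1. Contributions.

We view a sequence of restarted trees as a proof of a dual bound. Let $\mathcal C_k$ be the closure of the STIs that involve at most $k$ nodes, and let $D$ be the convex hull of the full relaxations of the leaves.

1. We show that $\mathcal C_2$ polynomially simulates $O_2$. This holds for every objective function, and the bound is reproduced with no tolerance.
2. We show that $\mathcal C_1$ and $O_3$ polynomially simulate each other.
3. We prove four exponential separations, which complete the classification in Figure 1 and Theorem 1. The lower bounds hold for every choice of trees and any number of restarts.
4. For trees of bounded depth, we show that $O_3$ and $O_2$ converge to the same bound. There are instances on which they close the whole gap at depth $k+1$, while STIs close none of it at depth $2^{k-2}$.

$$
\mathrm{BB}\ \prec\ O_3\equiv\mathcal C_1\ \prec\ \mathcal C_2\equiv\mathcal C\equiv O_2\ \prec\ O_1\ \prec\ D
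$$

*Figure 1. The hierarchy under restarts, from weakest to strongest. Here BB stands for a single tree, $\equiv$ for polynomial equivalence, and $\prec$ for a polynomial simulation together with an exponential separation.*

### 1.2. Relevant literature.

The closest work is [15], from which we take the approximations, their inclusions, and the maximum flow description of $O_3$. STIs extend the strong-branching inequalities of Kılınç et al. [10]. An STI with one node has the form of the integer L-shaped cut of Laporte and Louveaux [13], written for a partial assignment.

The two ends of Figure 1 have been compared before. Dash [8] and Basu et al. [3] show that disjunctive cuts simulate BB on binary programs, and [3] gives an exponential separation on disjoint triangles. Balas and Kazachkov [2] generate cuts from the leaf relaxations of a partial tree. Cornuéjols and Dubey [7] compare $D$ with lift-and-project hierarchies. These works use the constraints of the problem at every leaf. We show that approximations which keep one number per node divide the gap between BB and $D$ into four exponential gaps. Our Example 3 adapts the triangles of [3, 7].

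Information from fathomed nodes is also reused in conflict analysis [1] and in branching rules [11], and Deza et al. [9] reuse a tree for sensitivity analysis. In propositional logic, clause learning with restarts simulates resolution [14]. A learned clause excludes a partial assignment. The inequalities studied here only penalize it in the objective, so that rates of convergence become essential. We use the notion of simulation of Cook and Reckhow [6] and the random restriction method as in Beame and Pitassi [4]. To our knowledge, the approximations of [15] have not been compared as proof systems.

### 1.3. Outline.

Section 2 defines the model. Sections 3 and 4 simulate $O_3$ and $O_2$ by STIs. Section 5 treats trees of bounded depth. Section 6 proves the separations and states the hierarchy, and Section 7 concludes. Two proofs are deferred to the appendices.

## 2. A Model of Branch-and-Bound with Restarts

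We first recall the approximations. We then define runs and record the simulations that follow from inclusions.

### 2.1. Notation and Assumptions

We consider mixed-binary programs with rational data,

$$
\min\{c^\top x:\ x\in P_0,\ x_i\in\{0,1\}\text{ for }i\in I_B\}.
$$

The polyhedron $P_0$ lies in the box $\hat{\mathcal X}\subseteq\mathbb R^n$ of variable bounds, where $0\le x_i\le1$ for $i\in I_B$. We write $\operatorname{val}(P)=\inf\{c^\top x:x\in P\}$, with $\operatorname{val}(\emptyset)=+\infty$, and assume that $\mu_0:=\operatorname{val}(P_0)$ is finite.

A *face* $J$ is obtained from $\hat{\mathcal X}$ by fixing the variables in two disjoint sets $\mathbb 0_J,\mathbb 1_J\subseteq I_B$ to zero and to one. The function

$$
d_J(x):=\max\Big\{0,\ 1-\sum_{i\in\mathbb 0_J}x_i-\sum_{i\in\mathbb 1_J}(1-x_i)\Big\}
$$

is convex, equals one on $J$, and vanishes on every face disjoint from $J$.

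A *tree* $G$ is a full binary tree with nodes $V$, root $r$, and leaves $L$. Each internal node branches on a binary variable that is not yet fixed. Each node $v$ has a face $J_v$ and a rational dual bound $l_v$, and the bounds are nondecreasing away from the root. We write $d_v=d_{J_v}$ and $\mu=\mu(G)=\min_{v\in L}l_v$.

The capacity $\eta_v(x)$ is $x_i$ if $v$ is created by the branching $x_i=1$, and $1-x_i$ if it is created by $x_i=0$. We set $\eta_r=1$. A *flow at $x$* is a vector $z\in\mathbb R_+^V$ with $z_r=1$ and $z_v\le\eta_v(x)$, in which the value of each internal node is the sum of those of its children. An example is the *product flow*, where $z_v$ is the product of the capacities on the path to $v$. Let $\nu_G(x)$ be the minimum of $\sum_{v\in L}l_vz_v$ over all flows at $x$. The three approximations are

$$
\begin{aligned}
O_1(G)&=\operatorname{conv}\bigcup_{v\in L}\{x\in J_v:\ c^\top x\ge l_v\},\\
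O_2(G)&=\{x\in\hat{\mathcal X}:\ c^\top x\ge\nu_G(x)\},\\
O_3(G)&=\{x\in\hat{\mathcal X}:\ \text{some flow $z$ at $x$ has }c^\top x\ge\mu+(l_v-\mu)z_v\text{ for all }v\in V\}.
\end{aligned}
$$

The sets in the first union are called *atoms*. For nodes $t_1,\dots,t_k$ with $l_{t_1}\ge\dots\ge l_{t_k}\ge l_{t_{k+1}}:=\mu$, the STI is

$$
c^\top x\ge\mu+\sum_{j=1}^k(l_{t_j}-l_{t_{j+1}})\,d_{t_j}(x).\tag{1}
$$

For $k=0$ it reads $c^\top x\ge\mu$. The set $\mathcal C(G)\subseteq\hat{\mathcal X}$ is defined by all STIs, and $\mathcal C_k(G)$ by those with at most $k$ nodes. In [15], $t_1$ is always a node of largest bound. This gives the same closure, since prepending such a node adds a nonnegative term.

Theorem 2 of [15] and the inequality $z_v\ge d_v(x)$ of [15, Lemma 3] give

$$
O_1\subseteq O_2\subseteq\mathcal C\subseteq\mathcal C_2\subseteq\mathcal C_1,\qquad O_2\subseteq O_3\subseteq\mathcal C_1.\tag{2}
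$$

Moreover, $\nu_G$ is a maximum of finitely many affine functions [15, proof of Proposition 3], and hence continuous.

### 2.2. Definition and Validity of Runs

A tree is *admissible for $P$* if $l_v\le\operatorname{val}(P\cap J_v)$ for every leaf $v$. Thus an internal node may inherit the smallest bound of the leaves below it, and an infeasible leaf may have any finite bound. A tree that is admissible for $P$ is admissible for every subset of $P$.

Let $A$ be one of the approximations. An *$A$-run* is a sequence of trees $G_1,\dots,G_R$ such that $G_t$ is admissible for $P_{t-1}$, where

$$
P_t:=P_{t-1}\cap A(G_t).
$$

In a $D$-run, we set $P_t:=\operatorname{conv}\bigcup_{v}(P_{t-1}\cap J_v)$, with $v$ ranging over the leaves of $G_t$. A run *proves* $\beta$ if $\operatorname{val}(P_R)\ge\beta$. A BB-run is a single tree $G$ admissible for $P_0$, and it proves every $\beta\le\mu(G)$. The *length* of a run is its number of nodes plus the encoding size of its dual bounds.

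We write $A\preceq A'$ if, whenever an $A$-run of length $\ell$ proves a rational $\beta$, some $A'$-run proves $\beta$ with length polynomial in $\ell$ and in the sizes of the instance and of $\beta$. We write $A\equiv A'$ if $A'\preceq A$ also holds.

**Proposition 1.** *Runs prove only valid bounds. Moreover,*

$$
\mathrm{BB}\preceq\mathcal C_1\preceq O_3\preceq O_2,\qquad \mathcal C_1\preceq\mathcal C_2\preceq\mathcal C\preceq O_2\preceq O_1\preceq D,
$$

*and these simulations keep the same trees.*

*Proof.* If $P_{t-1}$ contains the feasible region, so does $\operatorname{conv}\bigcup_v(P_{t-1}\cap J_v)$. By admissibility, this set lies in $P_{t-1}\cap O_1(G_t)$. Both claims follow from (2) by induction on $t$. For $\mathrm{BB}\preceq\mathcal C_1$, use the STI with $k=0$. ∎

## 3. Simulation of the Mixing-Set-based Approximation

This section replaces flows by inequalities indexed by faces. We then show that each of these inequalities follows from an STI of a small auxiliary tree.

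### 3.1. Inequalities Indexed by Faces

For any face $K$, which need not belong to a node of $G$, define

$$
l_G(K):=\min\{l_v:\ v\in L,\ J_v\cap K\ne\emptyset\}.
$$

**Lemma 1.** *Let $x\in\hat{\mathcal X}$, $\tau\in\mathbb R$, and $\delta\ge0$ satisfy $(l_G(K)-\tau)\,d_K(x)\le\delta$ for every face $K$. Then some flow $z$ at $x$ satisfies $(l_v-\tau)z_v\le\delta$ for all $v\in V$.*

*Proof.* Let $\gamma_v=\delta/(l_v-\tau)$ if $l_v>\tau$, and $\gamma_v=+\infty$ otherwise. Give node $v$ the capacity $\min\{\eta_v(x),\gamma_v\}$. By the max-flow min-cut theorem, it suffices to show that every set $W$ of nodes that meets all root-leaf paths has capacity at least one.

Let $W_1=\{v\in W:\eta_v(x)\le\gamma_v\}$. The claim is clear if $W_1$ contains $r$, or two nodes created by opposite branchings on the same variable. Otherwise, the equations $\eta_v=0$, $v\in W_1$, define a face $K$, and

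$$
\sum_{v\in W_1}\eta_v(x)\ge1-d_K(x).
$$

Let $u$ be a leaf that attains $l_G(K)$. Since $J_u$ meets $K$, the path to $u$ avoids $W_1$. It therefore contains a node $v\in W\setminus W_1$, for which $\tau<l_v\le l_G(K)$. The capacity of this node is $\gamma_v\ge\delta/(l_G(K)-\tau)\ge d_K(x)$. ∎

For faces $J\supseteq J'$, the *path tree* of $(J,J')$ branches first on the variables fixed in $J$ and then on the other variables fixed in $J'$. It always continues in the child that contains $J'$. Its other leaves are disjoint from $J'$.

**Lemma 2.** *Let $G$ be admissible for $P\subseteq P_0$, let $J$ and $K$ be faces, and let $\tau$ be rational with $\tau\le\operatorname{val}(P\cap J)$ and $\tau<s:=l_G(K)$. There is a tree $G'$ admissible for $P$, with at most $2n+|V|$ nodes and bounds in $\{\mu_0,\tau,s\}$, such that*

$$
c^\top x\ge\tau+(s-\tau)\,d_K(x)\qquad\text{for all }x\in P\cap J\cap\mathcal C_2(G').\tag{3}
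$$

*If $J=\hat{\mathcal X}$, then $\mathcal C_2$ can be replaced by $\mathcal C_1$.*

*Proof.* If $J\cap K=\emptyset$, then (3) already holds on $P\cap J$. Otherwise, take the path tree of $(J,J\cap K)$, and let $u$ and $w$ be its nodes with faces $J$ and $J\cap K$. At $w$, attach a copy of $G$ in which every branching on a variable fixed in $J\cap K$ is replaced by its compatible subtree.

Assign the bound $s$ to the subtree of $w$, the bound $\tau$ to the rest of the subtree of $u$, and $\min\{\mu_0,\tau\}$ to all other nodes. The face of each leaf below $w$ lies in the face of a leaf of $G$ that meets $K$. Hence $G'$ is admissible.

On $J$ we have $d_u=1$ and $d_w=d_K$. If $u=w$, the STI of $w$ gives (3). Otherwise $\mu':=\mu(G')\le\tau$, and the STI of $(w,u)$ is

$$
c^\top x\ge\mu'+(s-\tau)d_w(x)+(\tau-\mu')d_u(x),
$$

which reduces to (3) on $J$. If $J=\hat{\mathcal X}$, then $\mu'=\tau$ and the node $u$ can be omitted. ∎

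### 3.2. The Simulation

Lemma 1 involves exponentially many faces. We reduce their number by Helly's theorem: if finitely many convex sets in $\mathbb R^n$ have no common point, then some $n+1$ or fewer of them have none.

**Proposition 2.** $O_3\preceq\mathcal C_1$.

*Proof.* Let $G_1,\dots,G_R$ be an $O_3$-run that proves $\beta$, and append a tree $G_{R+1}$ consisting of one node with bound $\beta$. We build a $\mathcal C_1$-run for whose current relaxation $P$ the trees $G_1,G_2,\dots$ become admissible in turn. Admissibility of $G_{R+1}$ means that $\beta$ is proved.

Suppose that $G_1,\dots,G_t$ are admissible for $P$. After appending them, we have $\operatorname{val}(P)\ge\mu(G_i)$ for $i\le t$. By Lemma 1 with $\tau=\mu(G_i)$ and $\delta=c^\top x-\tau$, a point $x\in P$ lies in $O_3(G_i)$ if

$$
c^\top x\ge\mu(G_i)+\big(l_{G_i}(K)-\mu(G_i)\big)d_K(x)\quad\text{whenever }l_{G_i}(K)>\mu(G_i).\tag{4}
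$$

Let $v$ be a leaf of $G_{t+1}$. No point of the convex set $\{x\in P\cap J_v:c^\top x<l_v\}$ satisfies (4) for all $i\le t$. By Helly's theorem, at most $n+1$ of these convex inequalities exclude the whole set. Lemma 2 with $J=\hat{\mathcal X}$ provides each of them through one tree. Doing this for every leaf makes $G_{t+1}$ admissible at polynomial cost. ∎

## 4. Simulation of the Network-Flow-based Approximation

Lemma 1 controls the cost of each leaf separately, whereas $O_2$ adds these costs. One application may therefore lose a factor equal to the number of leaves. We recover the loss by repeatedly raising the bound of a single face. We first estimate the progress of one repetition, and then show how to reach the target exactly.

### 4.1. Raising the Bound of a Face

Fix an $O_2$-run $G_1,\dots,G_R$ that proves $\beta$, with relaxations $P^*_0,\dots,P^*_R$. As before, append a one-node tree $G_{R+1}$ with bound $\beta$. Let $N$ be the total number of nodes. Let $\Lambda$ consist of $\mu_0$ and all dual bounds of these trees that exceed $\mu_0$. In this section, "polynomial" refers to the length of the run and the sizes of the instance and of $\beta$.

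Fix $t\in\{1,\dots,R\}$, let $l(K):=\max_{i\le t}l_{G_i}(K)$, and define

$$
\begin{aligned}
B(J,\tau)&:=\{x\in P_0\cap J:\ c^\top x\ge\tau,\ \ c^\top x\ge\tau+(l(K)-\tau)d_K(x)\text{ whenever }l(K)>\tau\},\\
Q(J,s)&:=\{x\in P_0\cap J:\ c^\top x=s,\ \ d_K(x)=0\text{ whenever }l(K)>s\}.
\end{aligned}
$$

Suppose that $G_1,\dots,G_t$ are admissible for the current relaxation $P$ of a $\mathcal C_2$-run, and that $\tau\le\operatorname{val}(P\cap J)$. The inequalities indexed by $K$ in $B(J,\tau)$ exclude every $x\in P\cap J$ with $c^\top x<\operatorname{val}(B(J,\tau))$. By Helly's theorem and Lemma 2, at most $n+1$ further trees give a relaxation $P'$ with

$$
\operatorname{val}(P'\cap J)\ge\operatorname{val}(B(J,\tau)).
$$

We call this extension a *$\tau$-step on $J$*.

By Lemma 1 with $\tau=s$ and $\delta=0$, every $x\in Q(J,s)$ has, in each of $G_1,\dots,G_t$, a flow that avoids the leaves with $l_v>s$. Hence

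$$
Q(J,s)\subseteq P^*_t\cap J.\tag{5}
$$

The first estimate applies between two consecutive values of $\Lambda$.

**Lemma 3.** *Let $s<s'$ be consecutive in $\Lambda$ with $s'\le\operatorname{val}(P_t^*\cap J)$, and let $\tau=s+\theta(s'-s)$ with $0<\theta<1$. Then*

$$
\operatorname{val}(B(J,\tau))\ge\tau+\frac{\theta(1-\theta)}{N}(s'-s).
$$

*Proof.* Suppose that $x\in B(J,\tau)$ has $\delta:=c^\top x-\tau<\theta(1-\theta)(s'-s)/N$. For each $i\le t$, Lemma 1 gives a flow in $G_i$ with $(l_v-\tau)z_v\le\delta$. Every leaf has $l_v\le s$ or $l_v\ge s'$, and in the second case $l_v-s\le(l_v-\tau)/(1-\theta)$. Therefore

$$
\nu_{G_i}(x)\le s+\frac{N\delta}{1-\theta}<\tau\le c^\top x.
$$

Thus $x\in P_t^*\cap J$. This is a contradiction, since $c^\top x=\tau+\delta<s'$. ∎

This progress vanishes at the values of $\Lambda$. The next lemma crosses them.

**Lemma 4.** *There is a rational $\varepsilon>0$ of polynomial size such that, for every face $J$ and every $s\in\Lambda$ with $Q(J,s)=\emptyset$,*

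$$
\operatorname{val}(B(J,s-\varepsilon))\ge s+\varepsilon.
$$

*Proof.* We may assume that $P_0\cap J\ne\emptyset$. Consider

$$
\min\{\rho:\ x\in P_0\cap J,\ |c^\top x-s|\le\rho,\ d_K(x)\le\rho\text{ whenever }l(K)>s\}.
$$

This is a linear program in $n+1$ variables, and its value is positive because $Q(J,s)=\emptyset$. The finite optimal value of a rational linear program has size polynomial in the number of variables and the largest size of a coefficient, regardless of the number of rows [16, Section 10.2]. Hence the value is at least some rational $\kappa\in(0,1]$ of polynomial size that does not depend on $J$, $s$, or $t$.

Let $g$ be the minimum of $1$ and the differences between consecutive elements of $\Lambda$, and set $\varepsilon=\kappa g/4$. Suppose that $x\in B(J,s-\varepsilon)$ has $c^\top x<s+\varepsilon$. If $l(K)>s$, then $l(K)\ge s+g$, so that $d_K(x)\le2\varepsilon/g=\kappa/2$. Thus $(x,\kappa/2)$ is feasible for the linear program, a contradiction. ∎

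If the target $\lambda$ equals $\operatorname{val}(P_t^*\cap J)$, the set $Q(J,\lambda)$ may be nonempty. The following lemma shows that it then lies in a face whose bound is already available.

**Lemma 5.** *Let $\lambda\le\operatorname{val}(P_t^*\cap J)$ with $Q(J,\lambda)\neq\emptyset$, and let $J'$ be the smallest face that contains $Q(J,\lambda)$. Then $\operatorname{val}(P_0\cap J')\ge\lambda$ or $l(J')\ge\lambda$.*

*Proof.* Suppose that both inequalities fail. Since $Q(J,\lambda)$ is convex, it contains a point $\bar x$ with $0<\bar x_j<1$ for every $j\in I_B$ that is not fixed in $J'$. We claim that $\nu_{G_i}(\bar x)<\lambda$ for all $i\le t$.

Take a flow $z$ at $\bar x$ in $G_i$ that avoids the leaves with $l_v>\lambda$. Since $l(J')<\lambda$, some leaf $u$ with $l_u<\lambda$ has a face that meets $J'$. By the choice of $\bar x$, all capacities on the path to $u$ are positive. If $z_u>0$, the claim holds.

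Otherwise, let $w$ be the last node on this path with $z_w>0$. Move a small amount of flow from a flow-carrying path below $w$ to the path from $w$ to $u$. This is feasible because the nodes after $w$ on the latter path carry no flow. The new flow reaches $u$ and still avoids the leaves with $l_v>\lambda$, which proves the claim.

Now take $x'\in P_0\cap J'$ with $c^\top x'<\lambda$. Since $c^\top\bar x=\lambda>\nu_{G_i}(\bar x)$ and the functions $\nu_{G_i}$ are continuous, $\bar x+\alpha(x'-\bar x)$ belongs to $P_t^*\cap J$ for small $\alpha>0$. Its objective value is below $\lambda$, a contradiction. ∎

### 4.2. The Simulation

**Proposition 3.** $O_2\preceq\mathcal C_2$.

*Proof.* As in Proposition 2, we make $G_1,\dots,G_{R+1}$ admissible in turn. The tree $G_1$ is admissible for $P_0$. Suppose that $G_1,\dots,G_t$ are admissible for the current relaxation $P$. Let $J$ be a face, and let $\lambda\in\Lambda$ satisfy $\mu_0<\lambda\le\operatorname{val}(P_t^*\cap J)$. It suffices to obtain $\operatorname{val}(P\cap J)\ge\lambda$ by an extension of polynomial length, since this can then be done for each leaf of $G_{t+1}$.

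*Step 1: the case $Q(J,\lambda)=\emptyset$.* By (5), $Q(J,s)$ is also empty for all $s<\lambda$. Let $s<s'\le\lambda$ be consecutive in $\Lambda$, and suppose that $\operatorname{val}(P\cap J)\ge s-\varepsilon$. This holds initially for $s=\mu_0$. By Lemma 4, one step raises the bound to $s+\varepsilon$. Define

$$
q=1+\frac1N,\qquad \theta_k=\frac{q^k}{1+q^k},\qquad\tau_k=s+\theta_k(s'-s),\qquad k_0=N\Big\lceil\log_2\frac{s'-s}{\varepsilon}\Big\rceil.
$$

Since $q^N\ge2$, we have $\tau_{-k_0}\le s+\varepsilon$ and $\tau_{k_0}\ge s'-\varepsilon$. Moreover,

$$
\theta_{k+1}-\theta_k=\frac{q^k/N}{(1+q^k)(1+q^{k+1})}\le\frac{\theta_k(1-\theta_k)}N.
$$

By Lemma 3, a $\tau_k$-step raises the bound to at least $\tau_{k+1}$. Hence $2k_0$ steps reach $s'-\varepsilon$. Continuing through $\Lambda$, we reach $\lambda-\varepsilon$, and Lemma 4 then gives $\lambda$. The number of steps and the sizes of all $\tau_k$ are polynomial.

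*Step 2: the case $Q(J,\lambda)\ne\emptyset$.* Let $J'$ be as in Lemma 5, and consider the path tree of $(J,J')$. Its leaves inside $J$ are $J'$ and at most $n$ faces $J''$ disjoint from $J'$. Each $J''$ has $Q(J'',\lambda)=Q(J,\lambda)\cap J''=\emptyset$, so Step 1 raises its bound to $\lambda$.

By Lemma 5, either $J'$ already has bound at least $\lambda$, or $l(J')\ge\lambda$. In the second case, Lemma 2 with $\tau=\mu_0$ and both faces equal to $J'$ provides this bound.

The path tree is now admissible with bound $\lambda$ on the subtree of $J$ and $\mu_0$ elsewhere. We append it. The STI of the node with face $J$ gives $c^\top x\ge\lambda$ on $J$. ∎

## 5. Trees of Bounded Depth

The auxiliary trees of Lemma 2 are small, but they can be much deeper than the tree they simulate. This section shows that the increase in depth is unavoidable. Let $\beta_k(A)$ be the supremum of the bounds proved by $A$-runs of any length whose trees have depth at most $k$.

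**Proposition 4.** *For every instance and every $k$, we have $\beta_k(\mathcal C)\le\beta_k(O_3)=\beta_k(O_2)$.*

*Proof.* All runs in this proof have depth at most $k$. By Proposition 1, it suffices to show that $\beta_k(O_2)\le\bar\beta:=\beta_k(O_3)$. Suppose that an $O_2$-run proves $\beta>\bar\beta$, and define $G_1,\dots,G_{R+1}$ and $P_t^*$ as in Section 4. Call a leaf *high* if $l_v>\bar\beta$.

We show by induction on $t$ that, for some rational $\sigma>\bar\beta$, an $O_3$-run achieves $\operatorname{val}(P\cap J_v)\ge\sigma$ for all high leaves of $G_1,\dots,G_t$. The case $t=0$ is vacuous, and the case $t=R+1$ contradicts the definition of $\bar\beta$.

Let $v$ be a high leaf of $G_{t+1}$. Consider the linear program whose variables are $\rho$, a point $x\in P_0\cap J_v$, and a flow at $x$ in each of $G_1,\dots,G_t$. It minimizes $\rho$ subject to $|c^\top x-\bar\beta|\le\rho$ and $z_u\le\rho$ for all high leaves $u$ of these trees. Its value $\kappa$, possibly infinite, is positive. Indeed, $\rho=0$ would give a point of $P_t^*\cap J_v$ with objective value $\bar\beta<l_v$.

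Choose $\varepsilon>0$ with $\max\{\varepsilon,2\varepsilon/(\sigma-\bar\beta)\}<\kappa$, and a rational $\tau\in(\bar\beta-\varepsilon,\bar\beta)$. Append an $O_3$-run that proves $\tau$. Then append $G_1,\dots,G_t$ with the bound $\sigma$ at high leaves and $\tau$ at all other nodes. Each of these trees has $\mu=\tau$, as otherwise it would prove $\sigma>\bar\beta$.

A remaining point of $J_v$ with $c^\top x\le\bar\beta+\varepsilon$ would have flows with $z_u\le2\varepsilon/(\sigma-\bar\beta)$ at all high leaves, contrary to the choice of $\varepsilon$. Hence $J_v$ now has bound at least $\bar\beta+\varepsilon$. Repeating this for every high leaf of $G_{t+1}$ and then decreasing $\sigma$ completes the induction. ∎

Examples 1–3 have the form

$$
\min\{y:\ y\ge f(x),\ x\text{ binary}\},\tag{6}
$$

where $y$ is a free variable and $f$ is a maximum of affine functions. None of their nodes is infeasible, so the treatment of infeasible leaves plays no role.

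**Example 1.** Let $k\ge2$ and $m=2^k$. For $j=1,\dots,m$, *copy* $j$ consists of a vector $a_j$ of $k$ binary variables and of binary variables $b_{j\alpha}$, $\alpha\in\{0,1\}^k$. Let

$$
f=\max\Big\{0,\ \ \sum_{j,\alpha}b_{j\alpha}-m+2,\ \ \max_{j,\alpha}\big(1-\|a_j-\alpha\|_1-b_{j\alpha}\big)\Big\}.
$$

The relaxation has value $0$, and the optimal value is $1$.

**Proposition 5.** *In Example 1, $\beta_{k+1}(O_3)=1$ and $\beta_{2^{k-2}}(\mathcal C)=0$.*

The proof is given in Appendix A.

## 6. Strictness of the Hierarchy under Restarts

This section proves the four separations of Figure 1. We first state a restriction lemma, then apply it to three examples, and finally collect the results in Theorem 1. Throughout, $m$ is sufficiently large.

In each example, the binary variables form at most $m$ *blocks*. Each block consists of $m$ *groups* of two or three variables. A face *touches* a group if it fixes one of its variables, and it is *narrow* if it touches at most $m/20$ groups.

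**Lemma 6.** *For every run with at most $2^{m/100}$ nodes, there is a face $J^*$ with the following properties.*

1. *Each group is either free in $J^*$ or fixed to a unit vector.*
2. *Each block has at least $m/3$ free groups.*
3. *For every node $v$ of the run, if $J_v$ meets $J^*$, then $J_v$ is narrow.*

The proof is given in Appendix B. We use the lemma together with the following count. Let $J$ be narrow, let $x\in J^*$, and consider a block with $\varphi\ge m/3$ free groups. Suppose that $x$ sums to $3/2$ on each of its free groups not touched by $J$. Then the sum of $x$ over the block is at least

$$
(m-\varphi)+\tfrac32\big(\varphi-\tfrac m{20}\big)\ge m+\tfrac{11}{120}m\ge m+2.\tag{7}
$$

### 6.1. Single Trees, Mixing Sets, and Star Tree Inequalities

The set $O_3$ measures all gains from the global bound $\mu$, whereas an STI with two nodes can measure them from the bound of a face. In the next example, this costs $O_3$ a factor of two in each block.

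**Example 2.** Let $2\le h\le m$. Block $p\in\{1,\dots,h\}$ consists of pairs $(a_{pj},b_{pj})$, $j=1,\dots,m$. Write $e_{pj}=a_{pj}+b_{pj}-1$ and $\Sigma_p=\sum_j(a_{pj}+b_{pj})$. Let $f$ be the maximum of the functions

$$
0,\qquad m+2-\Sigma_1,\qquad(m+2)(2e_{pj}-1)-\Sigma_{p+1}\ \ (p<h),\qquad e_{hj}.
$$

Call a pair *full* if it equals $(1,1)$. A binary point with $f=0$ would have a full pair in block 1, hence in every block, and yet none in block $h$. Since the all-ones point has $f=1$, the optimal value of (6) is $1$.

**Proposition 6.** *The following statements hold for Example 2.*

1. *For $h=2$, a $\mathcal C_1$-run of polynomial length proves $1/2$. For every $h$, a $\mathcal C_2$-run of polynomial length proves $1/2$.*
2. *A single tree with at most $2^{m/100}$ nodes proves no positive bound.*
3. *For $h=m$, an $O_3$-run with at most $2^{m/100}$ nodes proves no bound above $2^{-m/2}$.*

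*Proof. Statement 1.* Let $E_{pj}$ be the face $a_{pj}=b_{pj}=1$, and let $E_{0j}=\hat{\mathcal X}$. Initially, each $E_{hj}$ has bound at least $1$. For $p<h$, a point of $P_0\cap E_{pj}$ with $y<1$ has $\Sigma_{p+1}>m+1$, and hence

$$
d_{E_{p+1,j'}}(x)>1/m\quad\text{for some }j'.\tag{8}
$$

If a face $K$ has bound at least $s>0$, Lemma 2 applies with $G$ a path tree that ends in a leaf with face $K$ and bound $s$.

Let $h=2$, and suppose that $\tau\in[0,1)$ has been proved. Apply Lemma 2 with $J=\hat{\mathcal X}$ to every $K=E_{2j}$. By (8), each $E_{1j}$ then has bound at least $\tau+(1-\tau)/m$. Applying the lemma to every $K=E_{1j}$ proves $\tau+(1-\tau)/m^2$. Starting from $\tau=0$, at most $m^2$ repetitions prove $1/2$.

For general $h$, let $s_p=1-(h-p)/(2h)$, and suppose that all faces $E_{p+1,j'}$ have bound at least $s_{p+1}$. By (8), $m$ applications of Lemma 2 with $J=E_{pj}$ raise the bound of $E_{pj}$ from $\tau$ to $\tau+(s_{p+1}-\tau)/m$. Starting from $\tau=0$, it reaches $s_p$ after at most $\lceil m\ln(2h)\rceil$ repetitions. Proceeding from $p=h-1$ down to $p=0$ proves $s_0=1/2$. All numbers used have polynomial size.

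*Statement 2.* Take $J^*$ from Lemma 6. The *level* of a face is the largest $p\geq 0$ such that the face lies in some $E_{pj}$. For $0\le p\le h-2$, let $X_p$ be the set of $x\in J^*$ such that

$$
f(x)=0,\qquad a_{p+1,j}\,b_{p+1,j}\le\tfrac12,\qquad a_{qj}\,b_{qj}=0\quad\text{for all $j$ and all }q>p+1.
$$

We use two observations.

(a) *Every narrow face $J$ of level $p\le h-2$ that meets $J^*$ contains a point of $X_p$.* Start from the fixings of $J\cap J^*$. In blocks $1,\dots,p+1$, set the free pairs not touched by $J$ to $(1,\frac12)$. Set all remaining variables to zero. By (7), $\Sigma_q\ge m+2$ for $q\le p+1$. No pair beyond block $p$ is full, so the conditions on the products hold. For the same reason, $e_{p+1,j}\le\frac12$ and $e_{qj}\le0$ for $q>p+1$. Hence $f(x)=0$.

(b) *If $J_v$ meets $J^*$, then the subtree of $v$ has a leaf whose face is narrow, meets $J^*$, and has the same level as $J_v$.* Descend from $v$, following $J^*$ on its fixed variables and choosing zero on the others. This creates no full pair, and the leaf is narrow by Lemma 6.

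Applied to the root of a single tree, (b) and (a) give a leaf that contains a point with $f=0$. This proves Statement 2.

*Statement 3.* Choose $J^*$ for the whole run, and let $\omega_p=(m+2)2^{p+1-h}$. We show by induction on $t$ that

$$
(x,y)\in P_t\qquad\text{whenever }p\le h-2,\ x\in X_p,\ y\ge t\omega_0+\omega_p.\tag{9}
$$

This holds for $t=0$. Let $v$ be a node of $G_{t+1}$ whose face has level $q$ and meets $J^*$. Then

$$
l_v\le t\omega_0+\omega_q.
$$

For $q\le h-2$, this follows from (b), (a), and (9). For $q\ge h-1$, it holds because $f\le m+2\le\omega_q$ and the dual bounds are valid. The leaf that (b) provides for the root gives $\mu=\mu(G_{t+1})\le(t+1)\omega_0$.

Let $z$ be the product flow at $x\in X_p$. It vanishes on nodes whose faces miss $J^*$. At a node of level $q$, we have $z_v\le\frac12$ if $q=p+1$, and $z_v=0$ if $q>p+1$. Hence $\omega_qz_v\le\omega_p$ in all cases, and

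$$
\mu+(l_v-\mu)z_v=(1-z_v)\mu+z_vl_v\le(t+1)\omega_0+\omega_p.
$$

This proves (9) for $t+1$. By (a), $X_0$ is nonempty. For $h=m$ and $R\le2^{m/100}$, we obtain $\operatorname{val}(P_R)\le(R+1)\omega_0\le2^{-m/2}$. ∎

### 6.2. Network Flows and Disjunctions

**Example 3.** There is one block of $m$ triples. Let $\sigma_j$ be the sum of the variables of triple $j$. Let $f$ be the maximum of $0$, of $m+2-\sum_j\sigma_j$, and of $x_i+x_{i'}-1$ over distinct variables of a common triple. The relaxation of (6) has value $0$, and the optimal value is $1$.

**Proposition 7.** *In Example 3, an $O_1$-run of polynomial length proves $1/2$. An $O_2$-run with at most $2^{m/100}$ nodes proves no positive bound.*

*Proof.* Suppose that $\tau\in[0,1)$ has been proved. Take the complete tree on triple $j$, with bound $1$ at the leaves where $\sigma_j\ge2$ and $\tau$ at all other nodes. This tree is admissible, and each of its atoms satisfies

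$$
y\ge\tau+\tfrac12(1-\tau)(\sigma_j-1).\tag{10}
$$

A point of $P_0$ with $y<1$ has $\sigma_j-1>1/m$ for some $j$. Hence these $m$ trees prove $\tau+(1-\tau)/(2m)$, and at most $2m$ repetitions prove $1/2$.

For the lower bound, take $J^*$ from Lemma 6. Let $X$ be the set of $x\in J^*$ with $f(x)=0$ in which every triple is zero, a unit vector, or $(\frac12,\frac12,\frac12)$. Call a face *good* if it is narrow, meets $J^*$, and fixes at most one variable of each triple to one.

Every good face $J$ contains a point of $X$. To see this, start from the fixings of $J\cap J^*$, set the free triples not touched by $J$ to $(\frac12,\frac12,\frac12)$, set the remaining variables to zero, and apply (7). In particular, $X$ is nonempty.

We show by induction that $X\times\{0\}\subseteq P_t$. If this holds for $t$, every good leaf of $G_{t+1}$ has $l_v\le0$. Let $x\in X$, and consider two root-leaf paths that follow $x$ on its binary coordinates. The first path chooses zero at every fractional coordinate. The second chooses one at the first fractional coordinate that it meets, and zero at all later ones. Both leaves meet $J^*$, so they are narrow, and hence good.

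The nodes common to the two paths have capacity one, and their other nodes have capacity at least $\frac12$. Sending half a unit along each path is therefore a flow at $x$. Hence $\nu_{G_{t+1}}(x)\le0$ and $(x,0)\in P_{t+1}$. ∎

**Example 4.** There is one block of $m$ pairs, with binary variables $x_1,\dots,x_{2m}$. The variables $y$ and $w_1,\dots,w_{2m}$ are continuous and free. We minimize $y$ subject to $y\ge\sum_iw_i$ and $w_i\ge|2x_i-1|$. The relaxation has value $0$, and the optimal value is $2m$.

**Proposition 8.** *In Example 4, a $D$-run with $2m$ trees of depth one proves $2m$. An $O_1$-run with at most $2^{m/100}$ nodes proves no bound above $3m/2$.*

*Proof.* In a $D$-run, branching on $x_i$ yields $w_i\ge1$, which proves the first claim.

For the second, take $J^*$ from Lemma 6, and let $Y$ be the set of points of $P_0\cap J^*$ with $y=3m/2$. Every narrow face $J$ that meets $J^*$ contains a point of $Y$. Indeed, $J\cap J^*$ fixes at most $2(2m/3+m/20)\le3m/2$ variables, and the others can be set to $\frac12$.

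Suppose that $Y\subseteq P_t$. Then every leaf of $G_{t+1}$ that meets $J^*$ has $l_v\le3m/2$. Each point of $Y$ is a convex combination of points of $J^*$ with binary $x$ and the same $(w,y)$. These points lie in atoms of $G_{t+1}$, so that $Y\subseteq P_{t+1}$. ∎

We write $A\prec A'$ if $A\preceq A'$ and there are instances of size polynomial in $m$ on which some bound has an $A'$-run of polynomial length, while every $A$-run that proves it has $2^{\Omega(m)}$ nodes. Propositions 1–3 and 6–8 give the following theorem.

**Theorem 1.** *For mixed-binary programs under the assumptions of Section 2,*

$$
\mathrm{BB}\ \prec\ O_3\equiv\mathcal C_1\ \prec\ \mathcal C_2\equiv\mathcal C\equiv O_2\ \prec\ O_1\ \prec\ D.
$$

*In terms of the number $n$ of variables, the lower bound is $2^{\Omega(\sqrt n)}$ for $O_3\prec\mathcal C_2$ and $2^{\Omega(n)}$ for the other three separations.*

**Remark 1.** Remark 4 of [15] proposes to strengthen $O_2$ by imposing jointly the capacities of all nodes created by the same branching decision. In the complete tree on a triple, these constraints force the flow to be a distribution on the eight leaves whose mean is the value of the triple. The strengthened set therefore satisfies (10). By Proposition 7, it is exponentially stronger than $O_2$ under restarts.

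## 7. Conclusion

Under restarts, the approximations of [15] fall into three classes that are totally ordered and exponentially far apart. The strict inclusion of the network-flow-based approximation in the STI closure costs only a polynomial factor, and STIs on two nested nodes suffice. The mixing-set-based approximation has the same limit as the network-flow-based one at every depth, but it can need exponentially more nodes to prove a given bound.

These results concern shortest runs and give no rule for choosing the trees. The model also excludes rounding of dual bounds and branching on general disjunctions, either of which may change the classification. We leave open whether the separation between $O_3$ and $\mathcal C_2$ can be improved to $2^{\Omega(n)}$.

## Appendix A. Proof of Proposition 5

*The value $\beta_{k+1}(O_3)$.* Suppose that an $O_2$-run has proved $\tau<1$. For copy $j$, branch on all of $a_j$ and then, at the node $a_j=\alpha$, on $b_{j\alpha}$. Give the leaves with $b_{j\alpha}=0$ the bound $1$, and all other nodes the bound $\tau$. At most $\sum_\alpha b_{j\alpha}$ units of flow reach leaves of bound $\tau$. Hence $O_2$ implies

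$$
y\ge\tau+(1-\tau)\Big(1-\sum_\alpha b_{j\alpha}\Big).
$$

A point of $P_0$ with $y<1$ has $\sum_\alpha b_{j\alpha}<1-1/m$ for some $j$. These $m$ trees therefore prove $\tau+(1-\tau)/m$. Thus $\beta_{k+1}(O_2)=1$, and Proposition 4 gives $\beta_{k+1}(O_3)=1$.

*The value $\beta_{m/4}(\mathcal C)$.* Call a copy *correct* if it is binary and $b_{j,a_j}=1$. Call it *central* if $a_j=(\frac12,\dots,\frac12)$ and all $b_{j\alpha}$ are zero. A face is *consistent* if it contains a point whose copies are all correct. Let $X$ be the set of points with $f=0$ in which every copy is correct or central.

Every consistent face with at most $m/4$ fixings contains a point of $X$. Take a point of the face whose copies are all correct, and make the copies without fixings central. In the other copies, set every unfixed $b_{j\alpha}$ with $\alpha\ne a_j$ to zero. Then $\sum b_{j\alpha}\le m/2\le m-2$, and $f=0$.

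Suppose that $X\times\{0\}\subseteq P_t$ and that $G_{t+1}$ has depth at most $m/4$. A consistent node has a consistent leaf in its subtree, and hence $l_v\le0$. In particular, $\mu\le0$.

Let $x\in X$ and $d_v(x)>0$. The fixings of $J_v$ agree with $x$ wherever $x$ is binary, and they involve at most one fractional coordinate of $x$. In each central copy, at least $m/2$ values of $a_j$ are thus compatible with $J_v$, while at most $m/4$ variables $b_{j\alpha}$ are fixed. Hence $J_v$ is consistent and $l_v\le0$.

By telescoping, the right-hand side of (1) at $x$ is at most the largest of $\mu$ and the bounds $l_v$ with $d_v(x)>0$. It is therefore nonpositive, and $(x,0)\in P_{t+1}$. Since $X$ is nonempty, no positive bound is proved. ∎

## Appendix B. Proof of Lemma 6

Treat the groups independently. With probability $1/2$, leave a group free, and otherwise fix it to a uniformly random unit vector. Any given fixing of a variable is then contradicted with probability at least $1/6$. A face that is not narrow therefore meets $J^*$ with probability at most $(5/6)^{m/20}\le2^{-m/80}$.

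By Hoeffding's inequality, a block has fewer than $m/3$ free groups with probability at most $e^{-m/18}$. The probability that some property fails is at most

$$
2^{m/100}\,2^{-m/80}+m\,e^{-m/18},
$$

which is less than one for large $m$. ∎
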